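# Worst-Case Synchronization Error in Undirected QUAD Networks with Parameter Mismatch: Effective Size and a Fourth-Root Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nonlinear systems coupled diffusively over a connected, undirected, weighted graph. The nominal dynamics satisfy a one-sided Lipschitz (QUAD) condition, the coupling exceeds the corresponding threshold, and each node has a bounded, time-varying mismatch. Manaffam, Seyedi, Vosoughi and Javidi gave a bound on the ultimate synchronization error that is proportional to $\sqrt N$. We determine how far this factor can be lowered, in terms of an effective size $N_e\in[1,N]$ that depends only on the graph.

For a symmetric inner coupling matrix, the factor becomes $O(\sqrt{N_e})$. At a fixed relative distance from the threshold, this is the worst-case order on every graph. For a general inner coupling matrix, the factor becomes $O((NN_e)^{1/4})$, which is larger by $(N/N_e)^{1/4}$. The exponent $1/4$ is optimal: for each $\eta>0$, one planar Lipschitz system with one nonsymmetric inner coupling attains the exponent $1/4-\eta$ on a family of weighted graphs, with constant mismatches.

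***Index terms:*** Synchronization, complex networks, parameter mismatch, ultimate boundedness, lower bounds.

## I. Introduction

Coupled systems in nature and engineering are rarely identical, so their trajectories usually agree only up to a residual error. For identical systems, the master stability function separates the role of the graph from that of the node dynamics [2]. Its extensions to nearly identical systems estimate the residual error by linearization, one Laplacian mode at a time [3], [4]. For phase oscillators, linearization expresses the error through the Laplacian pseudoinverse applied to the mismatches [5].

Lyapunov methods avoid linearization, and their estimates are typically governed by the algebraic connectivity [6]–[8]. More recent work treats time-dependent coupling [9] and directed networks of linear agents [10]. Manaffam, Seyedi, Vosoughi and Javidi ask for the size of the error under the QUAD condition [1, Problem 1(b)]. They prove the bound $\sqrt N\delta/\lambda^\star$, where $\delta$ bounds each mismatch and $\lambda^\star$ is the stability margin of the slowest mode. They stress that this bound covers nonlinear dynamics and time-varying mismatches.

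That bound lets the mismatch of the whole network drive the slowest mode. In a linear network this is impossible when the slowest mode is concentrated on a few nodes. A nonlinearity, however, can move energy between modes, and the QUAD condition does not bound its Lipschitz constant.

In this paper, we first define an effective size $N_e$ from the static linear response of an undirected graph. Under the hypotheses of [1], we replace $\sqrt N$ by $\sqrt\pi(NN_e)^{1/4}$. Our margin equals $\lambda^\star$ for isotropic inner coupling, and is otherwise smaller by at most a condition number. Then, for symmetric inner coupling, we obtain the factor $140\sqrt{N_e}$, with a lower bound of the same order on every graph when the relative margin is fixed. Finally, we show that this fails polynomially for suitable inner couplings with a large skew-symmetric part, which the criterion of [1] does not see.

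To our knowledge, neither the graph-by-graph characterization nor the polynomial separation was known. The nearest analogue of the former is the theorem that, for lazy reversible Markov chains, large moving targets take at most a constant factor longer to hit than fixed ones [11]. That result concerns a scalar linear evolution, whereas our systems need not obey any comparison principle.

## II. Preliminaries

### A. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm and $A^{(s)}=(A+A^T)/2$. For $u,v\in\mathbb R^N$, let
$$\bar u=\frac1N\sum_iu_i,\qquad \langle u,v\rangle=\frac1N\sum_iu_iv_i,\qquad |u|_2=\langle u,u\rangle^{1/2},\qquad |u|_1=\frac1N\sum_i|u_i|.$$
Products, quotients and inequalities of such vectors are entrywise.

Let $L=[l_{ij}]$ be the Laplacian of a connected graph on $N\ge2$ nodes with weights $a_{ij}=a_{ji}\ge0$. Its pseudoinverse is $L^+$, and its least positive eigenvalue is $\mu$.

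**Definition 1 (Effective size).** The static gain and the effective size of the graph are
$$\mathcal R=\max_{\sigma\in[-1,1]^N}\|L^+\sigma\|,\qquad N_e=\mu^2\mathcal R^2.$$

The maximum is attained at a sign vector. If $v$ is a unit eigenvector for $\mu$, the choice $\sigma=\operatorname{sgn}v$ shows that
$$1\le\Big(\sum_i|v_i|\Big)^2\le N_e\le N.$$

We use three known facts. The first is the dual form of Nesterov's $\pi/2$ theorem.

**Lemma 1** [12]. For every symmetric $S\succeq0$ there is a diagonal $D\succeq S$ with $\operatorname{tr}D\le\frac\pi2\max_{\sigma\in\{\pm1\}^N}\sigma^TS\sigma$.

In particular, a semidefinite program gives $N_e$ within a factor $\pi/2$.

**Lemma 2** (Kirszbraun [13]). A 1-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a 1-Lipschitz extension to $\mathbb R^n$.

**Lemma 3** (Maximum principle). Let $U$ be a proper subset of the nodes. If $L\phi\le0$ on $U$ and $\phi\le0$ off $U$, then $\phi\le0$.

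### B. Systems Model

As in [1], the uncompensated network is
$$\dot x_i=f(t,x_i)-\sum_jl_{ij}Hx_j+d_i,\qquad d_i=G(x_i)\gamma_i(t).\tag{1}$$
Here $H\in\mathbb R^{n\times n}$ is the inner coupling matrix and $\gamma_i$ is the mismatch. We allow $f$ to depend on time. Solutions are locally absolutely continuous, are defined for all large $t$, and have all $x_i(t)$ in a set $\Omega\subseteq\mathbb R^n$.

**Assumption 1.** The graph is connected and undirected, with nonnegative weights.

**Assumption 2 (QUAD).** For some symmetric $F\succeq0$, all $t$ and all $x,x'\in\Omega$,
$$(x-x')^T[f(t,x)-f(t,x')]\le(x-x')^TF(x-x').$$

**Assumption 3.** $\|d_i(t)\|\le\delta$ for all $i$ and $t$, where $\delta>0$.

**Assumption 4.** $F\prec\mu H^{(s)}$.

These are the hypotheses of [1, Theorem 1]. Let $h>0$ be the least eigenvalue of $H^{(s)}$, and let $\theta\in[0,1)$ be the least number with $F\preceq\theta\mu H^{(s)}$. The relative and absolute margins are
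$$\kappa=1-\theta,\qquad \lambda=\kappa\mu h.$$
The margin $\lambda^\star$ of [1] is the least eigenvalue of $\mu H^{(s)}-F$. It satisfies $\lambda\le\lambda^\star\le\lambda\|H^{(s)}\|/h$. The two margins agree if $F=0$ or $H^{(s)}=hI$.

### C. Problem Statement

Let $e_i=x_i-\frac1N\sum_jx_j$, let $e$ stack these vectors, and put
$$\varepsilon=\limsup_{t\to\infty}\|e(t)\|.$$
The bound of [1] is
$$\varepsilon\le\sqrt N\,\delta/\lambda^\star.\tag{2}$$

**Problem 1.** Given the graph, how far can the factor $\sqrt N$ be lowered if the bound is to hold for all dynamics and mismatches satisfying Assumptions 2–4?

## III. Analytical Results

We first prove the improved bounds, and then show the limit of the improvement for nonsymmetric $H$.

### A. Bounds on the Synchronization Error

#### 1) Error development

Replacing $x(t)$ by $(h/\delta)x(t/h)$, we may assume $h=\delta=1$. We do so here and in Appendices A–C. Put
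$$\alpha=\theta\mu,\qquad T=\mathcal R/\sqrt N.$$
Thus $|L^+\sigma|_2\le T$ for all $\sigma\in[-1,1]^N$.

For $0<k\le1$, let $S_k$ be the inverse of $L-(1-k)\mu I$ on $\mathbf 1^\perp$, extended by $S_k\mathbf 1=0$. For $\ell\ge\mu$ we have $(\ell-(1-k)\mu)^{-1}\le\ell^{-1}+\mu/(k\ell^2)$. Hence
$$\langle\sigma,S_k\sigma\rangle\le T+\mu T^2/k\qquad\text{for }\sigma\in[-1,1]^N.\tag{3}$$
Lemma 1 gives $D=\operatorname{diag}(D_i)\succeq S_\kappa$, whose entries are positive and have mean
$$\bar D\le\tfrac\pi2\,(T+\mu T^2/\kappa).\tag{4}$$
For $u\perp\mathbf 1$,
$$\langle u,D^{-1}u\rangle=\max_v\,[2\langle u,v\rangle-\langle v,Dv\rangle]\le\max_v\,[2\langle u,v\rangle-\langle v,S_\kappa v\rangle]=\langle u,(L-\alpha I)u\rangle.\tag{5}$$

Write $f_i=f(t,x_i)$, let $\bar f$ and $\bar d$ denote node averages, and define
$$\rho_i=\|e_i\|^2,\qquad q_i=e_i^THe_i\ge\rho_i,\qquad g_i=\alpha q_i-e_i^T(f_i-\bar f).$$
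Assumption 2 gives $(e_i-e_j)^T(f_i-f_j)\le\alpha(e_i-e_j)^TH(e_i-e_j)$. Averaging over $j$, and then over $i$, yields
$$g_i+\bar g\ge0,\qquad \bar g\ge0.\tag{6}$$
From (1), for almost every $t$,
$$\tfrac12\dot\rho_i=\alpha q_i-g_i-\sum_jl_{ij}e_i^THe_j+e_i^T(d_i-\bar d).\tag{7}$$

Define the dissipation
$$E=\bar g+\tfrac1N\,e^T\big[(L-\alpha I)\otimes H^{(s)}\big]e.$$
Applying (5) and the definition of $\mu$ to each coordinate of $(H^{(s)})^{1/2}e_i$ gives
$$E\ge\bar g+\frac1N\sum_i\frac{q_i}{D_i},\qquad E\ge\kappa\mu\bar\rho.\tag{8}$$
Since $\sum_ie_i=0$, the mean of the last term of (7) is at most $\frac1N\sum_i\sqrt{q_i}\le(\bar DE)^{1/2}\le(\bar D+E)/2$. Averaging (7) therefore gives
$$\dot{\bar\rho}\le-E+\bar D.\tag{9}$$

#### 2) Results and discussion

**Theorem 1 (General inner coupling).** Under Assumptions 1–4,
$$\varepsilon\le\sqrt\pi\,(NN_e)^{1/4}\,\delta/\lambda.$$

*Proof:* See Appendix A.

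**Theorem 2 (Symmetric inner coupling).** Let Assumptions 1–4 hold and let $H=H^T$. Then
$$\varepsilon\le140\,\sqrt{N_e}\;\delta/\lambda.$$
Conversely, for every such $L,F,H$ and $\delta$, there are admissible dynamics and constant mismatches for which $\varepsilon=\kappa\sqrt{N_e}\,\delta/\lambda$.

*Proof:* See Appendix B.

**Remark 1.** The two bounds differ by the factor $140/\kappa$. At fixed $\kappa$, this is independent of the graph, the node dimension, the anisotropy of $H$ and the Lipschitz constant of $f$. The lower bound uses $f=0$. Thus, for symmetric $H$, nonlinearity and time variation together raise the worst-case error by only a constant factor.

**Remark 2.** The proof uses node weights that solve a heat equation backward in time. This idea comes from the duality method [14] and the general relative entropy inequality [15]. The difficulty here is that no node is pinned. We introduce an artificial pinning, chosen by a fixed-point argument so that the dissipation $E$ can pay for it.

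The same order holds for every $H$ when the dynamics are linear.

**Corollary 1.** Let Assumptions 1–4 hold with $f(t,x)=A(t)x$ and $\Omega=\mathbb R^n$. Then $\varepsilon\le10^4\sqrt{N_e}\,\delta/\lambda$, whether or not $H$ is symmetric.

*Proof:* See Appendix C.

### B. Amplification by Nonsymmetric Inner Coupling

The remaining case has nonlinear $f$ and nonsymmetric $H$. Here the exponent in Theorem 1 cannot be lowered, throughout the range of $N_e$.

**Theorem 3 (Fourth-root gap).** For every $\eta\in(0,1/4)$ there are constants $\beta,\delta,C>0$ and a globally Lipschitz $f:\mathbb R^2\to\mathbb R^2$, satisfying Assumption 2 with $F=0$, with the following property. Let
$$H=\begin{bmatrix}1&-\beta\\ \beta&1\end{bmatrix},\qquad G=I_2.$$
For all integers $1\le K\le N_0$, there is a connected undirected weighted graph with
$$N_0\le N\le CN_0,\qquad K/C\le N_e\le CK,$$
and there are constant mismatches with $\|\gamma_i\|\le\delta$, such that every solution of (1) satisfies
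$$\lim_{t\to\infty}\|e(t)\|\ge\frac1C\Big(\frac N{N_e}\Big)^{1/4-\eta}\sqrt{N_e}\;\frac\delta\lambda.$$

*Proof:* See Appendix D.

**Remark 3.** Take $K=1$. Deleting the skew part of $H$ leaves Assumptions 1–4 and the bound (2) unchanged. By Theorem 2, it divides the actual error by at least a constant times $N^{1/4-\eta}$. By Corollary 1, so does replacing $f$ by any time-varying linear field with $F=0$.

**Remark 4.** The steady state lies on a logarithmic spiral. The skew coupling carries energy along it, from many strongly coupled nodes to a few weakly coupled ones. Self-similar spirals are a known source of counterexamples for parabolic systems [16]. The additional requirement here is that a single QUAD field must sustain the spiral at all nodes.

## IV. Examples

The numerical example of [1] uses a complete graph of even order with unit weights. There $\mu=N$, and a balanced sign vector gives $N_e=N$. Take $H=hI$, $f(x)=\theta\mu hx$, and opposite constant mismatches of size $\delta$ on the two halves. Then equality holds in (2), so no improvement is possible on this graph.

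Now delete all but one of the links at a single node, with $N\ge4$. The nonzero Laplacian eigenvalues become $1$, $N-1$ and $N$. The eigenvalue $1$ is simple. Its eigenvector equals $N-2$ at the pendant node, $0$ at its neighbor and $-1$ elsewhere. Hence
$$N_e\le\frac{4(N-2)}{N-1}+\frac N{(N-1)^2}<5.$$
For $H^{(s)}=hI$, the bounds compare as follows.

| Result | Inner coupling | Bound on $\varepsilon\lambda/\delta$ |
|---|---|---|
| [1, Theorem 1] | any skew part | $\sqrt N$ |
| Theorem 1 | any skew part | $2.7\,N^{1/4}$ |
| Theorem 2 | symmetric | $314$ |

The constants have not been optimized.

## V. Conclusion

For undirected QUAD networks with symmetric inner coupling and a fixed relative margin, the static linear response determines the worst-case ultimate error on every graph, up to a constant. For nonsymmetric inner coupling, nonlinear dynamics can exceed that response by a power of $N/N_e$, and the supremum of the possible exponents is $1/4$. Our construction needs a large skew part, and we leave open the exact exponent for a given nonsymmetric $H$.

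## Appendix A: Proof of Theorem 1

Let $\rho^*=\limsup\bar\rho=\varepsilon^2/N$. By (4), (8) and (9),
$$\rho^*\le\frac{\bar D}{\kappa\mu}\le\frac\pi2\Big(\frac T{\kappa\mu}+\frac{T^2}{\kappa^2}\Big).\tag{10}$$
Since $\mu T=\sqrt{N_e/N}$ and $\lambda=\kappa\mu$, we obtain
$$\varepsilon^2\le\frac\pi2\cdot\frac{\kappa\sqrt{NN_e}+N_e}{\lambda^2}\le\frac{\pi\sqrt{NN_e}}{\lambda^2}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

For the lower bound, let $\sigma$ attain $\mathcal R$, and let $u$ be a unit eigenvector of $H$ for $h=1$. Take $f=0$, $G=I$ and $\gamma_i=\sigma_iu$. Then $e(t)\to(L^+\sigma)\otimes u$, so $\varepsilon=\mathcal R=\kappa\sqrt{N_e}/\lambda$.

For the upper bound we must show that $\rho^*\le140^2T^2/\kappa^2$. If $\mu T\ge\kappa/6$, this follows from (10). We therefore assume
$$\mu T<\kappa/6,\qquad\text{so that }\bar D\le2T\text{ by (4)}.\tag{11}$$

**Lemma 4.** Assume (11). Let $z\in\mathbb R^N$ satisfy $0\le Tz\le\mathbf 1$ and $T\bar z\ge3/4$. Put $Z=\operatorname{diag}(z)$ and $M=L+Z-\alpha I$. Then $M\succeq\frac12\kappa\mu I$, and $w=M^{-1}\mathbf 1$ satisfies
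$$w\ge T\mathbf 1,\qquad |w|_2\le20T/\kappa.$$

*Proof:* Let $\alpha'=(1-\kappa/2)\mu$. Write an arbitrary $x\in\mathbb R^N$ as $y+c\mathbf 1$ with $y\perp\mathbf 1$, and put
$$Q_1=\langle z,x^2\rangle,\qquad Q_2=\langle y,(L-\alpha'I)y\rangle.$$
Cauchy–Schwarz and (3), with $k=\kappa/2$ and $\sigma=\operatorname{sgn}y$, give $|y|_1^2\le2TQ_2$. Thus
$$\tfrac34|c|\le\langle Tz,|x|\rangle+|y|_1\le\sqrt{TQ_1}+\sqrt{2TQ_2}\le\sqrt{3T(Q_1+Q_2)}.$$
By (11), $\alpha'c^2\le\frac{16}3\mu T(Q_1+Q_2)\le Q_1+Q_2$. Hence
$$\langle x,(L+Z-\alpha'I)x\rangle=Q_1+Q_2-\alpha'c^2\ge0.$$
Every eigenvalue $\ell$ of $L+Z$ is therefore at least $\alpha'$. This implies $\ell-\alpha\ge\kappa\mu/2$ and $\ell-\alpha\ge\kappa\ell/2$. So $M\succeq\frac12\kappa\mu I$, and
$$|w|_2\le\frac2\kappa|u|_2,\qquad\text{where }u=(L+Z)^{-1}\mathbf 1.$$

Both $M$ and $L+Z$ are positive definite with nonpositive off-diagonal entries, so their inverses are entrywise nonnegative. From $M\mathbf 1\le\mathbf 1/T$ we get $w\ge T\mathbf 1$.

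It remains to prove $|u|_2\le10T$. We have $u\ge0$, $Lu\le\mathbf 1$ and $\langle z,u\rangle=1$. The set $U=\{i:u_i>8T\}$ thus satisfies
$$|U|/N=\langle Tz,\mathbf 1_U\rangle+\langle\mathbf 1-Tz,\mathbf 1_U\rangle\le\tfrac18+\tfrac14=\tfrac38.$$

We build a barrier on $U$ by solving an obstacle problem, as for the divisible sandpile [17]. Let $b=1$ on $U$ and $b=-1$ elsewhere. Minimize $\frac12\langle v,Lv\rangle-\langle b,v\rangle$ over $v\ge0$. A minimizer exists because $\bar b<0$ and the graph is connected. It satisfies $Lv\ge b$, with equality wherever $v>0$. Wherever $v=0$, we also have $Lv\le0$. Consequently,

- $Lv=1$ on $U$;
- $-1\le Lv\le0$ off $U$;
- $Lv=-1$ on $\{v>0\}\setminus U$.

The entries of $Lv$ sum to zero, so $v$ has at most $2|U|\le3N/4$ nonzero entries. Therefore
$$|v|_2^2=|L^+Lv|_2^2+\bar v^2\le T^2+\tfrac34|v|_2^2,$$
which gives $|v|_2\le2T$. Lemma 3 yields $u\le8T\mathbf 1+v$, so $|u|_2\le10T$. $\blacksquare$

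**Lemma 5.** Assume (11). There is a vector $z$ as in Lemma 4, supported on $B=\{i:D_i\le16T\}$, such that $r=M^{-3}\mathbf 1$ satisfies
$$z_ir_i\le6400\,T^2/\kappa^3\qquad\text{for all }i.$$

*Proof:* By (11), $|B|\ge7N/8$. The set
$$\mathcal Z=\{z:\ 0\le Tz\le\mathbf 1_B,\ T\bar z\ge3/4\}$$
is therefore nonempty, and it is compact and convex. For $z\in\mathcal Z$, the vector $r$ is positive and depends continuously on $z$. Let $\Theta$ be the $\lceil N/8\rceil$-th largest of the numbers $r_i$, $i\in B$. Define
$$\Phi(z)_i=T^{-1}\,\mathbf 1_B(i)\min\{1,\Theta/r_i\}.$$
Fewer than $N/8$ nodes of $B$ have $r_i>\Theta$, so $\Phi$ maps $\mathcal Z$ continuously into itself. By Brouwer's theorem it has a fixed point $z$.

At this point $z_ir_i\le\Theta/T$ for all $i$, with equality at $N/8$ or more nodes. Hence $\max_iz_ir_i\le8\langle z,r\rangle$. Since $z=M\mathbf 1+\alpha\mathbf 1$, Lemma 4 gives
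$$\langle z,r\rangle=|w|_2^2+\alpha\langle w,M^{-1}w\rangle\le\Big(1+\frac{2\theta}\kappa\Big)|w|_2^2\le\frac{800\,T^2}{\kappa^3}.\qquad\blacksquare$$

Fix this $z$ and the corresponding $M,w,r$.

*Step 1: A scalar inequality.* Put $y_i=\sqrt{q_i}$. Because $H$ is symmetric and positive definite, $e_i^THe_j\le y_iy_j$. This is the only place where the upper bound uses the symmetry of $H$. From (6), (7) and $\|d_i-\bar d\|\le2$,
$$\dot\rho_i\le-2y_i(My)_i+2z_iq_i+2\bar g+4y_i.\tag{12}$$

*Step 2: The weights.* For $s\ge0$ let
$$\psi(s)=\exp(-sM)\,w,\qquad W(s)=\psi(s)/w.$$
The matrix $\exp(-sM)$ is entrywise nonnegative. Thus $\psi\ge0$ and $-\psi'=M\psi=\exp(-sM)\mathbf 1\ge0$. Each $W_i$ therefore decreases from $1$ to $0$. Expanding the right-hand side below, and using $Mw=\mathbf 1$, verifies the identity
$$2\langle Wy,My\rangle-\Big\langle\frac{M\psi}w+\frac\psi{w^2},\,y^2\Big\rangle=\frac1N\sum_{i\ne j}a_{ij}\psi_iw_j\Big(\frac{y_i}{w_i}-\frac{y_j}{w_j}\Big)^2\ge0.\tag{13}$$

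Fix a terminal time $t_*$ and evaluate the weights at $s=t_*-t$. By (12) and (13),
$$\frac d{dt}\langle W,\rho\rangle\le\Big\langle\frac{M\psi}w,\rho-q\Big\rangle+\Big\langle\psi,\frac{4y}w-\frac{y^2}{w^2}\Big\rangle+2\langle Wz,q\rangle+2\bar W\bar g.$$
The first term is nonpositive, and the second is at most $4\bar\psi$. By (8),
$$\frac d{dt}\langle W,\rho\rangle\le4\bar\psi(s)+2\omega(s)E(t),\qquad \omega=\max\Big\{\bar W,\ \max_iD_iz_iW_i\Big\}.\tag{14}$$
The function $\omega$ is nonincreasing, and $\omega(0)\le16$.

*Step 3: Integrals of the weights.* By Lemma 4,
$$\int_0^\infty\bar\psi\,ds=|w|_2^2\le\frac{400T^2}{\kappa^2},\qquad \int_0^\infty\bar W\,ds\le\frac{400T}{\kappa^2}.$$
Also $\int_0^\infty s\psi(s)\,ds=r$. Since $\psi_i$ is nonincreasing, this implies $\psi_i(s)\le2r_i/s^2$. On the support of $z$ we have $D_i\le16T\le16w_i$. Lemma 5 then gives
$$D_iz_iW_i(s)\le16\min\Big\{1,\frac{12800\,T^2}{\kappa^3s^2}\Big\}.$$
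The right-hand side has integral $32\sqrt{12800}\,T/\kappa^{3/2}\le3700\,T/\kappa^2$. Hence $\int_0^\infty\omega\le4100\,T/\kappa^2$.

*Step 4: Choice of the terminal time.* By (10), $\rho^*$ is finite. Given $\Delta>0$, choose $t_1$ such that $\bar\rho\le\rho^*+\Delta$ on $[t_1,\infty)$. There are arbitrarily large $t_*$ with $\bar\rho(t_*)\ge\rho^*-\Delta$. For these, (9) and (11) give
$$\int_{t_*-s}^{t_*}E\,dt\le2\Delta+2Ts\qquad(0\le s\le t_*-t_1).$$
Each superlevel set of $\omega$ is an interval starting at $0$. Integrating over the levels, we get
$$\int_{t_1}^{t_*}\omega(t_*-t)E(t)\,dt\le32\Delta+2T\int_0^\infty\omega.$$
Now integrate (14) over $[t_1,t_*]$:
$$\rho^*-\Delta\le\langle W(t_*-t_1),\rho(t_1)\rangle+4|w|_2^2+64\Delta+4T\int_0^\infty\omega.$$
Let $t_*\to\infty$ and then $\Delta\to0$. This gives $\rho^*\le18000\,T^2/\kappa^2<140^2T^2/\kappa^2$. $\blacksquare$

## Appendix C: Proof of Corollary 1

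For $j\in\mathbb Z$, let $P_j$ be the spectral projection of $L$ for the interval $[2^j,2^{j+1})$. We keep only the finitely many nonzero $P_j$. Let $m_j$ be the maximum of $\|P_j\sigma\|$ over sign vectors, attained at $\sigma^{(j)}$.

Lemma 1 gives $\|(P_j\otimes I)d\|^2\le\frac\pi2m_j^2$. Since $f$ is linear, each $(P_j\otimes I)e$ obeys a closed equation with this input and with contraction rate at least $\kappa2^j$. Therefore
$$\varepsilon^2\le\frac\pi{2\kappa^2}\sum_j4^{-j}m_j^2.\tag{15}$$

To bound the sum, consider the scalar network $\dot x=-Lx+d$ on the same graph. Starting from rest, apply $d(t_*-s)=\pm\sigma^{(j)}$ for $2^{-j}\le s<2^{1-j}$, and zero input otherwise. Then $e(t_*)=\sum_j\pm v_j$, where
$$v_j=\int_{2^{-j}}^{2^{1-j}}\exp(-sL)\,LL^+\sigma^{(j)}\,ds,\qquad \|v_j\|\ge\|P_jv_j\|\ge\exp(-4)\,2^{-j}m_j.$$
By averaging over the signs, some choice gives $\|e(t_*)\|^2\ge\sum_j\|v_j\|^2$. Repeat this input with pauses whose lengths tend to infinity. Theorem 2 applies with $\kappa=1$ and gives
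$$\sum_j4^{-j}m_j^2\le\exp(8)\,140^2\,\mathcal R^2.$$
Substitute this in (15), and note that $140\exp(4)\sqrt{\pi/2}<10^4$. $\blacksquare$

## Appendix D: Proof of Theorem 3

Identify $\mathbb R^2$ with $\mathbb C$, so that $H$ is multiplication by $1+\mathrm i\beta$. Here $h=\kappa=1$ and $\lambda=\mu$. Fix a large integer $p$ with $p/2\ge p^{1-4\eta}$, and put
$$a=p^4,\qquad b=\frac1{2p^2},\qquad \zeta=p^3\exp(\mathrm i\pi/3).$$
Then $ab^2=1/4$ and $b/a=1/(2|\zeta|^2)$. The latter gives the identity
$$\chi:=1-\zeta^{-1}+\frac ba(1-\zeta)=\tfrac12(1-\zeta^{-1})+\tfrac12|1-\zeta^{-1}|^2.\tag{16}$$

*Step 1: The node dynamics.* On $X=\{0\}\cup\{\zeta^r:r\ge1\}$, define
$$f(0)=0,\qquad f(\zeta^r)=(1+\mathrm i\beta)\,\chi\,b^r\zeta^r.$$
Every complex difference quotient of $f$ on $X$ has the form $b^r(1+\mathrm i\beta)\chi\nu_j$, where
$$\nu_j=\frac{1-(b\zeta)^{-j}}{1-\zeta^{-j}}\quad(j\ge1),\qquad \nu_\infty=1.$$
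The index $j$ corresponds to the pair $\zeta^r,\zeta^{r-j}$, and $j=\infty$ to the pair $\zeta^r,0$.

We claim that $\operatorname{Im}(\chi\nu_j)>0$ for all $j$ if $p$ is large. By (16), $\chi=1+O(p^{-3})$ and $\operatorname{Im}\chi=\sqrt3/(4p^3)$. There are three cases.

- For $j=1,2$, we have $\operatorname{Im}(\chi\nu_j)=\frac{\sqrt3}2(2/p)^j+O(p^{-3})>0$.
- For $j=3$, the number $\nu_3$ is real and positive.
- For $4\le j\le\infty$, we have $\nu_j=1+O(p^{-4})$ uniformly in $j$. Thus $\operatorname{Im}(\chi\nu_j)=\sqrt3/(4p^3)+O(p^{-4})>0$.

Since $\nu_j\to1$, the numbers $\chi\nu_j$ form a compact subset of the open upper half-plane. For large $\beta$, the numbers $(1+\mathrm i\beta)\chi\nu_j$ therefore form a compact subset of the open left half-plane. They lie in a disc $\{s:|1+\tau s|\le1\}$ for some $\tau>0$. This disc is convex and contains $0$, so it contains all the difference quotients.

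Thus $x\mapsto x+\tau f(x)$ is 1-Lipschitz on $X$. Following Minty's use of Lemma 2 [18], extend it to a 1-Lipschitz map $\Psi$ of the plane, and set $f(x)=(\Psi(x)-x)/\tau$. This $f$ is globally Lipschitz and satisfies Assumption 2 with $F=0$. It depends only on $\eta$, as do all implied constants below.

*Step 2: The graph.* Let $k\ge2$ be the least integer with $Ka^k\ge N_0$. Take disjoint classes $V_0,\dots,V_k$ of sizes
$$|V_r|=Ka^{k-r}\quad(r<k),\qquad |V_k|=2K.$$
Then $N\ge N_0$ and $N\asymp Ka^k\asymp N_0$.

Join each pair of consecutive classes, and also the pair $V_k,V_0$, by a complete bipartite graph with equal weights. Choose these weights so that one node has the following total weights.

| From a node of | To the class | Total weight |
|---|---|---|
| $V_r$, $1\le r<k$ | $V_{r-1}$ | $b^r$ |
| $V_k$ | $V_{k-1}$ | $\frac12b^k$ |
| $V_k$ | $V_0$ | $\frac12\lvert1-\zeta^{-1}\rvert^2b^k$ |

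For every $r<k$, a node of $V_r$ then has total weight $b^{r+1}/a$ to $V_{r+1}$.

*Step 3: The effective size.* A balanced sign vector on $V_k$, extended by zero, is an eigenvector of $L$. Its eigenvalue is $\frac12(1+|1-\zeta^{-1}|^2)b^k\le b^k$. Hence
$$\mu\le b^k,\qquad \mathcal R\ge\sqrt{2K}\,b^{-k}.$$

For the reverse bounds, let $u=L^+\sigma$ with $\sigma\in[-1,1]^N$, so that $|Lu|\le2$ entrywise. The nodes of $V_0$ have identical neighbors and weights, and their degree is at least $b/a$. So $u$ varies by at most $4a/b$ on $V_0$.

Let $\phi=8b^{-r}$ on $V_r$. Then $L\phi=8(1-b)(1-1/a)\ge2$ on $V_1,\dots,V_{k-1}$, and $L\phi\ge4(1-b)\ge2$ on $V_k$. For a fixed $o\in V_0$, Lemma 3 gives
$$|u_i-u_o|\le4a/b+8b^{-r}=O(b^{-r})\qquad(i\in V_r).$$
Since $u$ has mean zero and $ab^2=1/4$,
$$\|u\|^2\le\|u-u_o\mathbf 1\|^2=O\Big(\sum_r|V_r|b^{-2r}\Big)=O(Kb^{-2k}).$$
Also $\max_i|u_i|=O(b^{-k})$. This bounds the maximum absolute row sum of $L^+$, and hence its spectral radius $1/\mu$. Altogether,
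$$\mu\asymp b^k,\qquad \mathcal R\asymp\sqrt K\,b^{-k},\qquad N_e\asymp K.\tag{17}$$

*Step 4: The steady state.* Put $x_i^*=0$ on $V_0$ and $x_i^*=\zeta^r$ on $V_r$ for $r\ge1$. Then
$$(Lx^*)_i=\chi b^r\zeta^r\qquad(i\in V_r,\ 2\le r\le k).$$
For $r<k$ this follows from the first expression in (16), and for $r=k$ from the second. Define
$$\gamma_i=(1+\mathrm i\beta)(Lx^*)_i-f(x_i^*),$$
so that $x^*$ is an equilibrium of (1). Explicitly,
$$\frac{\gamma_i}{1+\mathrm i\beta}=\begin{cases}-b\zeta/a-|1-\zeta^{-1}|^2(b\zeta/a)^k,&i\in V_0,\\ b,&i\in V_1,\\ 0,&\text{otherwise.}\end{cases}$$
Since $|b\zeta/a|=1/(2p^3)$, all mismatches are bounded by $\delta:=|1+\mathrm i\beta|$.

Let $e^*$ be the error vector of $x^*$. As $F=0$ and $H^{(s)}=I$, every solution satisfies
$$\tfrac12\tfrac d{dt}\|x-x^*\|^2\le-\mu\|e-e^*\|^2.$$
Thus $x$ and $\dot x$ are bounded, and $e-e^*$ is square integrable. Barbalat's lemma gives $e(t)\to e^*$.

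Finally, pair the $2K$ nodes of $V_k$ with distinct nodes of $V_0$. Each pair contributes at least $|\zeta|^{2k}/2$ to $\|e^*\|^2$, so $\|e^*\|\ge\sqrt K\,p^{3k}$. By (17),
$$\frac{\|e^*\|}{\sqrt{N_e}\,\delta/\lambda}=\frac{\|e^*\|}{\delta\mathcal R}\gtrsim(p/2)^k\ge(a^k)^{1/4-\eta}\asymp\Big(\frac N{N_e}\Big)^{1/4-\eta}.\qquad\blacksquare$$
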